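# Optimal Rates for Common Fixed Points of Metric Projections and Demimetric Mappings in $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be an infinite-dimensional $L_p$ space, $1<p<\infty$, and consider two closed convex sets with a common point in the unit ball. We determine how close to both sets a deterministic method can come with $N$ evaluations of their metric projections. The optimal error has order $N^{-1}$ for $p\ge2$ and $N^{1/p-3/2}$ for $p\le2$. For $p>2$ this improves the order $N^{-1/2-1/p}$ given by optimal smooth convex minimization. The rate is attained by a new explicit scheme, which also applies to weighted infinite families, to generalized mixed equilibrium problems and to sums of Lipschitz convex functions. For general demimetric mappings the optimal order is $N^{-1/\max\{p,2\}}$. In a smooth, strictly convex and reflexive space, these mappings admit a uniform rate exactly when the space is superreflexive.

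## 1. Introduction

Let $E$ be a real, smooth, strictly convex and reflexive Banach space with normalized duality mapping $J$, and write $F(T)$ for the fixed point set of $T:E\to E$. For a finite or countable family $\{T_i\}$ we study the problem of
$$\text{finding } z\in\bigcap_i F(T_i).\tag{1}$$

**Definition 1.1** (Takahashi [2]). Let $k<1$. A mapping $T$ with $F(T)\neq\emptyset$ is *$k$-demimetric* if
$$\langle x-z,J(x-Tx)\rangle\ge\tfrac{1-k}{2}\|x-Tx\|^2\qquad(x\in E,\ z\in F(T)).\tag{2}$$

Replacing $T$ by $I-\frac{1-k}2(I-T)$ keeps the fixed points and changes $k$ to $-1$. We therefore always take $k=-1$, and (2) becomes
$$\langle Tx-z,J(x-Tx)\rangle\ge0.\tag{3}$$
Three special cases of (1) are of particular interest.

1) If $T_i$ is the metric projection $P_{C_i}$ onto a closed convex set $C_i$, then (1) is the convex feasibility problem.

2) If one of these sets is a linear image $B(C)$, we obtain the split feasibility problem.

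3) If the $T_i$ are metric resolvents, then (1) asks for a common solution $z\in C$ of the generalized mixed equilibrium problems
$$\Theta_i(z,v):=F_i(z,v)+\varphi_i(v)-\varphi_i(z)+\langle v-z,A_iz\rangle\ge0\qquad(v\in C).\tag{4}$$

In a Hilbert space, Spingarn [3] introduced the following scheme, with weights $\sigma_i>0$ of sum one and $u_{0,i}=0$:
$$y_{n,i}=P_{C_i}(x_n+u_{n,i}),\qquad x_{n+1}=\sum_i\sigma_iy_{n,i},\qquad u_{n+1,i}=u_{n,i}+x_{n+1}-y_{n,i}.\tag{5}$$
The averages of its iterates approach the sets at the rate $O(1/N)$. The analysis uses the nonexpansiveness of metric projections, which fails in $L_p$ for $p\ne2$.

The paper [1], which is our starting point, asks whether Hilbert space methods for such problems extend to Banach spaces, and names $\ell_p$ as the example. It proves strong convergence of a scheme built on the step
$$z_n=\Big(I-\tau\sum_i\sigma_iB^*J(I-T_i)B\Big)x_n .$$
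The mappings $T_i$ act on a Banach space, but the iterates remain in a Hilbert space, and no rate is given. Convergent methods whose iterates lie in a Banach space appear in [4] [5]. Linear rates for Bregman projections onto subspaces, under a regularity condition, appear in [6].

Without regularity, the best rate known to us comes from smooth minimization. For $p\ge2$ the function $\sum_i\sigma_id(\cdot,C_i)^2$ has a Lipschitz gradient on $L_p$, so the method of Nemirovski and Nesterov [7] gives distances of order $N^{-1/2-1/p}$. Guzmán and Nemirovski [8] proved that this method is optimal for general smooth convex functions. Two questions follow.

1) What is the optimal rate for metric projections in $L_p$? Must it deteriorate as $p$ grows?

2) What is the optimal rate for demimetric mappings, and in which Banach spaces is there any uniform rate?

We answer both questions for deterministic methods. In infinite-dimensional $L_p$ the optimal orders are as follows.

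| Class | $1<p\le2$ | $2\le p<\infty$ |
|---|---|---|
| metric projections | $N^{1/p-3/2}$ | $N^{-1}$ |
| demimetric mappings | $N^{-1/2}$ | $N^{-1/p}$ |

The two classes lose the Hilbert space rate on opposite sides of $p=2$. The main result is the rate $N^{-1}$ for $p>2$. It cannot be deduced from the power types of convexity and smoothness, because it fails in $\ell_2(\ell_p)$, which has the same power types.

## 2. Preliminaries

Let $1<p<\infty$ and $q=p/(p-1)$. Put $j(t)=|t|^{p-2}t$, so that $j^{-1}(t)=|t|^{q-2}t$. Applied pointwise, $j$ maps $L_p$ to $L_q$, and $j(x)$ is a positive multiple of $Jx$. The letters $c,K$ denote positive constants that may change from line to line. They depend only on $p$ unless stated otherwise. We use the convention $0^0=1$.

Fix positive weights $\sigma_i$ of sum one on a finite or countable index set, and write $\mathbf Ma=\sum_i\sigma_ia_i$. For a family of reals put $[u]=(\mathbf M|u|^p)^{1/p}$. For a family of functions, $[u]$ is taken pointwise. Let $\mathcal E$ be the space of families $y=(y_i)$ in $L_p$ with $\mathbf M\|y\|^p<\infty$.

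For $y\in\mathcal E$, the strictly convex coercive function $v\mapsto\mathbf M\|v-y\|^p$ has a unique minimizer $\operatorname{bar}(y)$. Differentiation gives
$$\mathbf Mj(\operatorname{bar}(y)-y)=0\quad\text{almost everywhere.}\tag{6}$$
By convexity, $[\operatorname{bar}(y)-y]\le[v-y]$ almost everywhere for each $v\in L_p$. For two equal weights, $\operatorname{bar}(y)$ is the midpoint.

**Definition 2.1.** A *method with $N$ evaluations* chooses $w_1,\dots,w_N\in E$ successively, receives $(T_1w_n,T_2w_n)$ after each choice, and outputs $x\in E$. Each choice is an arbitrary deterministic function of the previous answers. The error is $\max_i\|x-T_ix\|$.

We denote by $e_N^{\rm proj}(E)$ the infimum, over all methods, of the worst error over pairs of metric projections with a common fixed point in the unit ball. We define $e_N^{\rm dem}(E)$ in the same way for demiclosed mappings satisfying (3). Here $T$ is demiclosed if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

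**Lemma 2.2.** Let $a,b,d\in\mathbb R$. If $p\ge2$, then
$$c(|b|+|d|)^{p-2}d^2\le\big(j(b+d)-j(b)\big)d\le(p-1)(|b|+|d|)^{p-2}d^2.\tag{7}$$
If $p\le2$, then
$$\tfrac1p|a|^p-\tfrac1p|b|^p-j(b)(a-b)\ge c|j(a)-j(b)|^q.\tag{8}$$

*Proof.* The middle term of (7) equals $(p-1)d^2\int_0^1|b+\tau d|^{p-2}d\tau$. The upper bound is immediate, and the lower bound follows from homogeneity and compactness.

With $a'=j(a)$ and $b'=j(b)$, the left side of (8) equals $\frac1q|b'|^q-\frac1q|a'|^q-j^{-1}(a')(b'-a')$. Now integrate the lower bound in (7) for the exponent $q$. ∎

**Lemma 2.3** ([9]). If $q\ge2$ and $J^{-1}$ denotes the duality mapping of $L_q$, then
$$\|a+b\|^2\le\|a\|^2+2\langle J^{-1}a,b\rangle+(q-1)\|b\|^2\qquad(a,b\in L_q).\tag{9}$$

**Lemma 2.4** (Pisier; James and Schäffer; see [10]). A superreflexive space has an equivalent norm $|\cdot|$ such that, for some $s\ge2$ and $c>0$,
$$\Big|\frac{a+b}2\Big|^s+c\|a-b\|^s\le\frac{|a|^s+|b|^s}2 .\tag{10}$$
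In $L_p$ one can take the original norm and $s=\max\{p,2\}$.

If a space is not superreflexive, then for all $m$ and $\varepsilon>0$ its unit ball contains $v_1,\dots,v_m$ with
$$\|v_1+\dots+v_k-v_{k+1}-\dots-v_m\|>m-\varepsilon\qquad(1\le k<m).$$

## 3. Main Results

We use the following conventions from now on.

1) Unless another space is named, $E=L_p(\mu)$ with $\mu$ $\sigma$-finite, and $\beta=\min\{1,\frac32-\frac1p\}$.

2) At step $n\ge0$ a scheme forms a query $w_n\in\mathcal E$ and receives a *reply* $y_n\in\mathcal E$. We put $h_{n,i}=j(w_{n,i}-y_{n,i})$.

3) The averaged replies are $\bar y_{N,i}=\frac1N\sum_{n<N}y_{n,i}$. The output is denoted by $\bar x_N$, and
$$\delta_N=(\mathbf M\|\bar x_N-\bar y_N\|^p)^{1/p}.$$

Suppose that $y_{n,i}=T_iw_{n,i}$, where the $T_i$ satisfy (3) and have a common fixed point $z$. Then
$$\langle y_{n,i}-z,h_{n,i}\rangle\ge0\qquad\text{and}\qquad\|w_{n,i}-y_{n,i}\|\le\|w_{n,i}-z\|.\tag{11}$$
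In particular these replies belong to $\mathcal E$. If $T_i=P_{C_i}$, then $\bar y_{N,i}\in C_i$, so $(\mathbf M\,d(\bar x_N,C_i)^p)^{1/p}\le\delta_N$.

For $p\ge2$, a real $\theta$ and a real family $u$ with $[u]<\infty$, define
$$\rho=\big(\theta^2+[u]^{2p-2}\big)^{1/2},\qquad x(\theta,u)=\rho^{q-2}\theta,\qquad\lambda(\theta,u)=\big((p-1)\rho^{q-2}[u]^{p-2}\big)^{q-1},\tag{12}$$
with $x=\lambda=0$ when $\rho=0$. We apply these formulas pointwise to functions.

**Theorem 3.1.** Let $2\le p<\infty$. There is $\eta_p\in(0,1]$, depending only on $p$, with the following property. Let $0<\eta\le\eta_p$, start from $\theta_0=0$ and $u_0=0$, and define
$$\begin{cases}x_n=x(\theta_n,u_n),\qquad w_{n,i}=x_n+\lambda(\theta_n,u_n)\,u_{n,i},\\[2pt] \theta_{n+1}=\theta_n-\eta\,\mathbf Mh_n,\\[2pt] \bar x_{n+1}=\operatorname{bar}(\bar y_{n+1}),\qquad u_{n+1,i}=\eta(n+1)(\bar x_{n+1}-\bar y_{n+1,i}).\end{cases}\tag{13}$$
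Then, for arbitrary replies, every $z\in E$ and every $N\ge1$,
$$\eta\sum_{n<N}\mathbf M\langle y_n-z,h_n\rangle+\tfrac18\|\theta_N\|_q^q+\tfrac14\mathbf M\|u_N\|^p\le8^{p-1}\|z\|^p.\tag{14}$$
In particular, if $y_{n,i}=P_{C_i}w_{n,i}$ and $z\in\bigcap_iC_i$, then
$$\Big(\sum_i\sigma_i\,d(\bar x_N,C_i)^p\Big)^{1/p}\le\delta_N\le\frac{8\|z\|}{\eta N}.\tag{15}$$

*Proof.* We use the potential $V(\theta,u)=\rho^q/q$. Since $1<q\le2$ and $\rho\ge\max\{|\theta|,[u]^{p-1}\}$,
$$\tfrac14(|\theta|^q+[u]^p)\le V\le|\theta|^q+[u]^p,\qquad|x|\le|\theta|^{q-1},\qquad0\le\lambda\le(p-1)^{1/(p-1)}\le2.\tag{16}$$
Hence (13) is well defined, with $\theta_n\in L_q$ and $u_n,w_n\in\mathcal E$.

In Steps 1 and 2, $\theta$ is a real number and $u$ is a real family. Put
$$g=j(\lambda u),\qquad\mathcal R(s,e)=V(\theta+s,u+e)-V(\theta,u)-xs-\mathbf M(ge).$$

**Step 1.** We show that, if $\rho=1$, then for all real $s$ and all families $e$ with $[e]<\infty$,
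$$\mathcal R(s,e)\le K\Big(\min\{s^2,|s|^q\}+[u]^{p-2}\,\mathbf M(|u|^{p-2}e^2)+[e]^p\Big).\tag{17}$$
Here $x=\theta$, $|\theta|\le1$, $[u]\le1$ and $g=(p-1)[u]^{p-2}j(u)$.

Suppose first that $\max\{|s|,[e]\}>1$. By (16) and Hölder's inequality,
$$\mathcal R\le(1+|s|)^q+(1+[e])^p+|s|+(p-1)[e]\le K\max\{|s|^q,[e]^p\}.$$
If this maximum is $|s|^q$, then $|s|>1$ and $|s|^q\le s^2$. So (17) holds.

Now let $|s|\le1$ and $[e]\le1$. Put
$$v=u+\tau e,\qquad a(\tau)=\mathbf M|v|^p,\qquad\phi(\tau)=a(\tau)^{2/q}=[v]^{2p-2}.$$
Then $\phi$ is $C^1$ and $\phi'(0)=2\mathbf M(ge)$. Concavity gives $\frac1qX^{q/2}\le\frac1q+\frac12(X-1)$ for $X\ge0$. Therefore
$$\mathcal R\le\tfrac12s^2+\tfrac12\big(\phi(1)-\phi(0)-\phi'(0)\big).$$
We may assume $e\ne0$, so that $v$ vanishes for at most one $\tau$. We have $a''=p(p-1)\mathbf M(|v|^{p-2}e^2)$, and the Cauchy–Schwarz inequality gives $(a')^2\le q\,aa''$. Thus, wherever $v\neq0$,
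$$\phi''(\tau)\le K[v]^{p-2}\,\mathbf M(|v|^{p-2}e^2).$$
Let $0\le\tau\le1$. If $[e]\le[u]$, the right side is at most $K[u]^{p-2}\big(\mathbf M(|u|^{p-2}e^2)+[e]^p\big)$. If $[e]>[u]$, Hölder's inequality bounds it by
$$K[v]^{2p-4}[e]^2\le K[e]^{2p-2}\le K[e]^p.$$
Integrating twice proves (17).

**Step 2.** Assume $\mathbf Mj(u)=0$. Let $y$ be any real family with $[y]<\infty$, and put $d=x-y$ and $h=j(\lambda u+d)$. We claim that, for $\eta\le\eta_p$,
$$V(\theta-\eta\mathbf Mh,\;u+\eta d)+\eta\,\mathbf M(hy)\le V(\theta,u).\tag{18}$$
Put $t=\mathbf Mh$ and $\Delta=\mathbf M((h-g)d)\ge0$. Since $\mathbf M(hy)=xt-\mathbf M(hd)$, the left side of (18) minus the right side equals
$$\mathcal R(-\eta t,\eta d)-\eta\Delta.$$
As $q>1$, it suffices to prove $\mathcal R(-\eta t,\eta d)\le K\eta^q\Delta$ for $0<\eta\le1$.

If $\rho=0$, then $\Delta=[d]^p\ge|t|^q$, and (16) gives $\mathcal R\le2\eta^q\Delta$.

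If $\rho>0$, replace $(\theta,u,y)$ by $(\gamma^{p-1}\theta,\gamma u,\gamma y)$ with $\gamma>0$. This multiplies $x$ by $\gamma$, leaves $\lambda$ unchanged, and multiplies $\mathcal R$ and $\Delta$ by $\gamma^p$. So we may assume $\rho=1$. Put
$$D=\mathbf M\big((\lambda|u|+|d|)^{p-2}d^2\big).$$
Then $[d]^p\le D\le K\Delta$ by (7). Moreover $[u]^{p-2}=\lambda^{p-1}/(p-1)\le2\lambda^{p-2}$. Hence, for $e=\eta d$, the last two terms inside the parentheses in (17) add up to at most $3\eta^2D$.

Since $\mathbf Mg=0$, we have $t=\mathbf M(h-g)$. The upper bound in (7) and the Cauchy–Schwarz inequality give
$$t^2\le KD\;\mathbf M\big((\lambda|u|+|d|)^{p-2}\big)\le KD\,(2+[d])^{p-2}.$$
If $[d]\le1$, this yields $t^2\le KD$. If $[d]>1$, it yields $t^2\le KD^{1+(p-2)/p}=KD^{2/q}$, that is, $|t|^q\le KD$. In both cases
$$\min\{(\eta t)^2,|\eta t|^q\}\le K\eta^qD.$$
Now (17) gives $\mathcal R(-\eta t,\eta d)\le K\eta^q\Delta$, which proves (18).

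**Step 3.** By (6), $\mathbf Mj(u_n)=0$ almost everywhere. The families $u_{n+1}$ and $u_n+\eta(x_n-y_n)$ differ by a function independent of $i$. The pointwise minimality of $\operatorname{bar}$ therefore gives
$$[u_{n+1}]\le[u_n+\eta(x_n-y_n)].$$
Since $V$ increases with $[u]$, inequality (18) shows that almost everywhere
$$V(\theta_{n+1},u_{n+1})+\eta\,\mathbf M(h_ny_n)\le V(\theta_n,u_n).$$
Integrate and sum over $n<N$. Using $\theta_N=-\eta\sum_{n<N}\mathbf Mh_n$ and (16), we obtain
$$\eta\sum_{n<N}\mathbf M\langle y_n-z,h_n\rangle+\tfrac14\|\theta_N\|_q^q+\tfrac14\mathbf M\|u_N\|^p\le\langle z,\theta_N\rangle\le\tfrac18\|\theta_N\|_q^q+8^{p-1}\|z\|^p.$$
This is (14). Finally, (15) follows from (11) and the identity $\mathbf M\|u_N\|^p=(\eta N\delta_N)^p$. ∎

**Theorem 3.2.** Let $1<p<2$, $R>0$, $N\ge1$ and $\tau=(R/\sqrt N)^{2-p}$. Start from $\theta_0=0$ and $u_0=0$, and define
$$\begin{cases}x_n=\tau J^{-1}\big(\theta_n-\mathbf Mj(u_n)\big),\qquad w_{n,i}=x_n+u_{n,i},\\[2pt] u_{n+1,i}=w_{n,i}-y_{n,i},\qquad\theta_{n+1}=\theta_n-\mathbf Mh_n.\end{cases}\tag{19}$$
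Let $\bar x_N=\frac1N\sum_{n<N}x_n$. Then, for arbitrary replies and $\|z\|\le R$,
$$\sum_{n<N}\mathbf M\langle y_n-z,h_n\rangle+cN^p\delta_N^p\le KR^pN^{p(1-\beta)}.\tag{20}$$
In particular, $\delta_N\le KRN^{-\beta}$ for projections onto sets with a common point of norm at most $R$.

*Proof.* Put $G_n=\mathbf Mj(u_n)$, $\psi=\frac\tau2\|\cdot\|_q^2$ and $\kappa_n=(\mathbf M\|j(u_{n+1})-j(u_n)\|_q^q)^{1/q}$. Then
$$x_n=\nabla\psi(\theta_n-G_n),\qquad\theta_{n+1}=\theta_n-G_{n+1},\qquad\|G_{n+1}-G_n\|_q\le\kappa_n.$$
By (9), and then by convexity of $\psi$,
$$\begin{aligned}\psi(\theta_{n+1})&\le\psi(\theta_n-G_n)-\langle x_n,G_{n+1}-G_n\rangle+q\tau\kappa_n^2\\&\le\psi(\theta_n)-\langle x_n,G_{n+1}\rangle+q\tau\kappa_n^2.\end{aligned}$$
Since $y_n=x_n+u_n-u_{n+1}$ and $h_n=j(u_{n+1})$, inequality (8) gives
$$\mathbf M\langle y_n,h_n\rangle\le\langle x_n,G_{n+1}\rangle+\tfrac1p\mathbf M\|u_n\|^p-\tfrac1p\mathbf M\|u_{n+1}\|^p-c\kappa_n^q.$$
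Also $q\tau\kappa^2-c\kappa^q\le K\tau^{q/(q-2)}=K\tau^{p/(2-p)}$ for every $\kappa\ge0$. Adding the inequalities and summing over $n$, we find
$$\begin{aligned}\sum_{n<N}\mathbf M\langle y_n-z,h_n\rangle+\tfrac1p\mathbf M\|u_N\|^p&\le\langle z,\theta_N\rangle-\psi(\theta_N)+KN\tau^{p/(2-p)}\\&\le\frac{R^2}{2\tau}+KN\tau^{p/(2-p)}\le KR^pN^{1-p/2}.\end{aligned}$$
As $u_N=N(\bar x_N-\bar y_N)$ and $1-p/2=p(1-\beta)$, this is (20). The last assertion follows from (11). ∎

By (14), scheme (13) with $\eta=\eta_p$ also satisfies (20). Below, "the scheme" means this scheme when $p\ge2$, and (19) when $p<2$.

**Theorem 3.3.** Let $E=L_p(\mu)$ be infinite-dimensional. For every method with $N$ evaluations there are closed convex sets $C_1,C_2$, with a common point in the unit ball, for which the output satisfies
$$d(x,C_1)+d(x,C_2)\ge\tfrac1{24}(N+1)^{-\beta}.$$
Consequently,
$$\tfrac1{48}(N+1)^{-\beta}\le e_N^{\rm proj}(E)\le KN^{-\beta}.$$

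*Proof.* The upper bound follows from Theorems 3.1 and 3.2.

Every finite-dimensional $L_p$ space $Y$ is isometric to the range of a norm-one projection $\Pi$ on $E$, obtained by averaging over disjoint sets. For a closed convex set $C\subset Y$,
$$d(w,\Pi^{-1}C)=d(\Pi w,C),\qquad P_{\Pi^{-1}C}\,w=w-\Pi w+P_C\Pi w.$$
So a method on $E$ induces one on $Y$, and it suffices to prove the lower bound in a suitable $Y$.

Put $n=N+1$ and regard the output as a last point $w_n$. We fix a subspace $C_1$, a functional $e$ vanishing on $C_1$, and numbers $a,b>0$. After seeing $w_k$, we choose functionals $\xi_k,\zeta_k$ that vanish at $w_1,\dots,w_k$ and at the earlier answers $y_1,\dots,y_{k-1}$. We also require $\zeta_k$ to vanish on $C_1$. Set
$$\alpha_k=e+\sum_{l<k}\zeta_l+\tfrac12\zeta_k,\qquad g_k=\alpha_k+a\xi_k,\qquad Q_k=\{y:\langle y,g_l\rangle\ge b\text{ for }l\le k\}.\tag{21}$$
The answers at $w_k$ are $P_{C_1}w_k$ and $y_k=P_{Q_k}w_k$. The sets $Q_k$ will be nonempty in each case below.

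By the optimality condition for a polyhedron, $J(y_k-w_k)$ is a nonnegative combination of $g_1,\dots,g_k$. Thus we can write
$$j(y_k-w_k)=\sum_{l\le k}\nu_lg_l,\qquad\nu_l\ge0,$$
with multipliers depending on $k$. We shall arrange that
$$\langle y_k,\zeta_k\rangle\ge2a\langle y_k,\xi_k\rangle.\tag{22}$$
For $l>k$ it then follows that
$$\langle y_k,g_l-g_k\rangle=\tfrac12\langle y_k,\zeta_k\rangle-a\langle y_k,\xi_k\rangle\ge0.$$
Hence $y_k\in Q_n\subset Q_k$, and all the answers are correct for $C_2=Q_n$.

The output $x=w_n$ satisfies $\langle x,g_n\rangle=\langle x,\alpha_n\rangle\le\|\alpha_n\|\,d(x,C_1)$. Therefore
$$b\le\|\alpha_n\|\,d(x,C_1)+\|g_n\|\,d(x,C_2).\tag{23}$$

We take $Y=L_p(\Omega'\sqcup\Omega'')$, and let $C_1$ consist of the functions vanishing on $\Omega''$. Both $\Omega'$ and $\Omega''$ are unions of *blocks*. A block is a set of $m$ points with the uniform probability measure, where $m$ is large in terms of $n$. Each $\xi_k$ is supported in $\Omega'$, so $\|\alpha_n\|\le\|g_n\|$.

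**Case 1: $p\ge2$.** Let $\Omega'$ and $\Omega''$ have $n$ blocks each, with $m\ge2n$. Take $e=0$, $a=\frac12$ and $b=\frac12n^{-1/p}$. Choose $\xi_k$ and $\zeta_k$ of norm one in $L_q$, supported in the $k$-th blocks of $\Omega'$ and $\Omega''$ respectively. This is possible because each must satisfy fewer than $2n$ linear conditions. Then
$$\langle y_k,\zeta_k\rangle=(\nu_k/2)^{q-1}=\langle y_k,\xi_k\rangle,$$
which is (22).

The unit vector $z=n^{-1/p}\sum_kj^{-1}(\xi_k)$ belongs to $C_1\cap Q_n$, and its $k$-th partial sum belongs to $Q_k$. Since $\|g_n\|\le n^{1/q}$, inequality (23) gives $d(x,C_1)+d(x,C_2)\ge1/(2n)$.

**Case 2: $p\le2$.** Let $\Omega'$ be one block and let $\Omega''$ have $n$ blocks. Take $e=1_{\Omega''}$, $a=\frac14$ and $b=\frac18n^{-1/2}$. Besides the vanishing conditions above, we require that

- $\zeta_k$ is supported in the $k$-th block of $\Omega''$ and has mean zero;
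- $\xi_k$ has mean zero on each atom of the partition of $\Omega'$ generated by $\xi_1,\dots,\xi_{k-1}$.

Choose each function as an extreme point of the section of $[-1,1]^m$ defined by its conditions. If there are $r$ conditions, such a point has at most $r$ coordinates different from $\pm1$, so it takes at most $r+2$ values. By induction on $k$, the number of conditions is bounded in terms of $n$ alone. We can therefore fix $m$ in advance so that $\int\xi_k^2\ge\frac12$ and $\int\zeta_k^2\ge\frac12$ for every $k$.

Put $S=\sum_{l\le k}\nu_l$. On the $k$-th block of $\Omega''$ we have $j(y_k-w_k)=S+\nu_k\zeta_k/2\ge S/2$. Since $q\ge2$, the mean value theorem gives
$$\langle y_k,\zeta_k\rangle=\int\zeta_k\Big(\big(S+\tfrac12\nu_k\zeta_k\big)^{q-1}-S^{q-1}\Big)\ge(q-1)2^{-q}S^{q-2}\nu_k.$$
Put $G=\sum_{l<k}\nu_l\xi_l$. Then $\int\xi_k\,j^{-1}(G)=0$ and $|G|+\nu_k|\xi_k|\le S$. Hence
$$\langle y_k,\xi_k\rangle=a^{q-1}\int\xi_k\big(j^{-1}(G+\nu_k\xi_k)-j^{-1}(G)\big)\le(q-1)a^{q-1}S^{q-2}\nu_k.$$
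Since $2a^q\le2^{-q}$, inequality (22) holds.

The $\xi_k$ are orthogonal in $L_2(\Omega')$. So $z=n^{-1/2}\sum_k\xi_k$ satisfies $\|z\|_p\le\|z\|_2\le1$ and $\langle z,g_k\rangle\ge b$ for all $k$. Thus $z\in C_1\cap Q_n$, and its $k$-th partial sum belongs to $Q_k$. Finally $\|g_n\|\le3n^{1/q}$, and (23) gives
$$d(x,C_1)+d(x,C_2)\ge\tfrac1{24}n^{-1/2-1/q}=\tfrac1{24}n^{-\beta}.\qquad∎$$

**Theorem 3.4.** Let $E$ be any smooth, strictly convex and reflexive Banach space.

1) If $E$ is superreflexive, then $e_N^{\rm dem}(E)\le KN^{-1/s}$, where $s$ is as in (10) and $K$ depends on $E$.

2) If $E$ is not superreflexive, then $e_N^{\rm dem}(E)=1$ for every $N$. In the worst case, no method improves on the output $0$.

3) If $E$ is an infinite-dimensional $L_p$ space and $s=\max\{p,2\}$, then $(N+1)^{-1/s}\le e_N^{\rm dem}(E)\le KN^{-1/s}$.

*Proof.* For the upper bounds, let $H_0=E$. Let $x_n$ minimize $|\cdot|$ on $H_{n-1}$, and put
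$$H_n=\{v\in H_{n-1}:\langle T_ix_n-v,J(x_n-T_ix_n)\rangle\ge0,\ i=1,2\}.$$
Each $H_n$ contains the common fixed point $z$. Since $x_{n+1}\in H_n$, we have $\|x_n-T_ix_n\|\le\|x_{n+1}-x_n\|$. The midpoint of $x_n$ and $x_{n+1}$ lies in $H_{n-1}$, so (10) gives
$$2c\|x_{n+1}-x_n\|^s\le|x_{n+1}|^s-|x_n|^s.$$
The right sides sum to at most $|z|^s$. Hence the best of $x_1,\dots,x_N$ has error at most $KN^{-1/s}$. In every space, the output $0$ has error at most $1$ by (3).

For the lower bounds, put $n=N+1$ and again count the output as a query. We maintain a nonempty set $Z$ of candidates in the unit ball. Suppose that, at each new query $w$, we can find a unit functional $g$ and shrink $Z$ so that $\langle w-z,g\rangle\ge\gamma>0$ for all $z\in Z$. We answer
$$T_1w=T_2w=w-\gamma J^{-1}g.$$
At the end we choose $z\in Z$ and put $T_iw=z$ at all unqueried points.

These mappings satisfy (3) and have the single fixed point $z$. They are demiclosed, because $v_k-T_iv_k\to0$ forces $v_k\to z$. The output has error $\gamma$. It remains to construct $Z$.

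In case 2), take $v_1,\dots,v_{2^n}$ from Lemma 2.4, and let $f_k$ be a unit functional norming the $k$-th signed sum. Then $\langle v_i,f_k\rangle>1-\varepsilon$ for $i\le k$, and $\langle v_i,f_k\rangle<-1+\varepsilon$ for $i>k$. The candidates correspond to an interval of indices, which we bisect after the index $k$. If $\langle w,f_k\rangle\ge0$, keep the upper half and take $g=f_k$. Otherwise keep the lower half and take $g=-f_k$. This gives $\gamma=1-\varepsilon$, and $\varepsilon$ is arbitrary.

In case 3), there are unit functionals $f_1,\dots,f_n$ and points $z_\epsilon$ of the unit ball, indexed by $\epsilon\in\{\pm1\}^n$, with $\langle z_\epsilon,f_k\rangle=\epsilon_kn^{-1/s}$. For $p\ge2$, use disjointly supported unit vectors. For $p\le2$, use the Rademacher functions in a copy of $L_p(\{\pm1\}^n)$. At the $k$-th query, choose $\epsilon_k$ with $\epsilon_k\langle w,f_k\rangle\le0$ and take $g=-\epsilon_kf_k$. This gives $\gamma=n^{-1/s}$. ∎

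**Remark 3.5.** These results relate to earlier work as follows.

- For $p=2$, scheme (13) is a relaxed form of (5). Its updates follow the pattern of projective splitting [11]. The idea of a potential whose curvature in one variable is set, coordinate by coordinate, by the other comes from Sherman's area convexity for $\ell_\infty$ problems [12]. The new ingredients are the formulas (12) and the inequality (18), which require only the unweighted metric projections of $L_p$.
- Scheme (19) uses the extrapolation of Chambolle and Pock [13]. For projections its order can also be obtained from [7], so the new result for $p<2$ is the matching lower bound.
- Theorem 3.3 uses a resisting oracle in the sense of [14]. The bounds in [8] concern local information about general convex functions and do not cover projections. Euclidean lower bounds for proximal oracles are given in [15].
- Theorem 3.4 adapts standard arguments from [14]. The link between uniform convexity and online optimization is developed in [16].

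## 4. Extensions of the Main Results

Strong convergence can be obtained at the cost of an arbitrarily slowly growing factor.

**Corollary 4.1.** Let $C_i$ be closed convex sets whose intersection $\Gamma$ meets the unit ball, and let $m_N\to\infty$ be positive integers. With $m_NN$ steps one can compute $v_N$ such that
$$(\mathbf M\,d(v_N,C_i)^p)^{1/p}\le KN^{-\beta}$$
and $v_N$ converges strongly to the element $z_0$ of least norm in $\Gamma$.

*Proof.* Fix $K_0$ such that the scheme, with $R=1$, gives $\delta_N\le K_0N^{-\beta}$ whenever the sets have a common point in the unit ball.

For each $t\in\{1/m_N,2/m_N,\dots,1\}$, halve the weights, add the ball of radius $t$ about $0$ with weight $\frac12$, and run $N$ steps. The replies lie in $\mathcal E$ because every set meets the unit ball. Let $v_N$ be the output for the least $t$ with $\delta_N\le K_0N^{-\beta}$.

Every $t\ge\|z_0\|$ passes this test. Hence the distance estimate holds and
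$$\|v_N\|\le\|z_0\|+1/m_N+2K_0N^{-\beta}.$$
Every weak cluster point lies in $\Gamma$ and has norm at most $\|z_0\|$, so it equals $z_0$. Uniform convexity gives strong convergence. ∎

**Corollary 4.2.** Let $p\ge2$ and let $C\subset E$ be closed and convex. In (4), suppose that each $F_i$ is monotone and convex in its second variable, each $\varphi_i$ is convex, and each $A_i:C\to E^*$ is monotone. Let $z$ be a common solution, and let $r_n>0$ satisfy $\Sigma:=\sum_n1/r_n<\infty$. Suppose that the replies $y_{n,i}\in C$ in (13) solve the resolvent problems
$$r_n\Theta_i(y_{n,i},v)+\langle v-y_{n,i},j(y_{n,i}-w_{n,i})\rangle\ge0\qquad(v\in C).$$
Then $\delta_N\le8\|z\|/(\eta N)$. Moreover, for each $R>0$ the nonnegative Minty gaps satisfy
$$\sum_i\sigma_i\sup_{v\in C,\ \|v-z\|\le R}\Theta_i(v,\bar y_{N,i})\le\frac{\Sigma\,(25\|z\|)^{p-1}(25\|z\|+R)}N .$$

*Proof.* Monotonicity gives $r_n\Theta_i(v,y_{n,i})\le\langle y_{n,i}-v,h_{n,i}\rangle$. Taking $v=z$ proves (11).

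By (14) and (16), we obtain the bound on $\delta_N$, together with $\|x_n\|\le8\|z\|$ and $(\mathbf M\|u_n\|^p)^{1/p}\le8\|z\|$. Hence $(\mathbf M\|w_n-z\|^p)^{1/p}\le25\|z\|$. For $\|v-z\|\le R$, inequality (11) gives
$$r_n\Theta_i(v,y_{n,i})\le\langle w_{n,i}-v,h_{n,i}\rangle\le\|w_{n,i}-z\|^p+R\|w_{n,i}-z\|^{p-1}.$$
Divide by $r_n$, average over $n$ using the convexity of $\Theta_i(v,\cdot)$, take the supremum over $v$, and apply $\mathbf M$. ∎

The next result needs no common minimizer.

**Corollary 4.3.** Let $f=\sum_i\sigma_if_i$, where the $f_i:E\to\mathbb R$ are convex and $L$-Lipschitz and $\mathbf M|f_i(0)|<\infty$. Given $R>0$ and $N$, put $r=(RN^{1-\beta})^{p-1}/L$ and run the scheme with
$$y_{n,i}=\operatorname*{argmin}_y\Big(rf_i(y)+\tfrac1p\|y-w_{n,i}\|^p\Big).$$
Then $f(\bar x_N)-f(z)\le KLRN^{-\beta}$ whenever $\|z\|\le R$. If $E$ is infinite-dimensional, this order is optimal for two functions with equal weights, among deterministic methods that evaluate values and proximal points with arbitrary parameters.

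*Proof.* We have $h_{n,i}\in r\,\partial f_i(y_{n,i})$. In particular $\|h_{n,i}\|\le rL$, so the replies lie in $\mathcal E$. By convexity,
$$f(\bar x_N)-f(z)\le L\delta_N+\frac1{rN}\sum_{n<N}\mathbf M\langle y_n-z,h_n\rangle.$$
Write $\delta_N=tRN^{-\beta}$. By (20), the right side is at most $LRN^{-\beta}(t+K-ct^p)$, and the last factor is bounded above for $t\ge0$.

For optimality, scale to $L=R=1$ and take $f_i=d(\cdot,C_i)$. The proximal point at $w$ lies on the segment from $w$ to $P_{C_i}w$, at distance $\min\{r^{q-1},d(w,C_i)\}$ from $w$. So one projection determines both the value and the proximal point, and Theorem 3.3 applies. ∎

**Corollary 4.4.** Let $C$ be a known bounded closed convex subset of a reflexive space $X$, and let $B:X\to E$ be a known bounded linear operator. Let $C_i\subset E$ be closed convex sets, and suppose that $Bz\in\bigcap_iC_i$ for some $z\in C$ with $\|Bz\|\le R$. Then $N$ steps, each including one projection onto $B(C)$, give $v\in C$ with
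$$(\mathbf M\,d(Bv,C_i)^p)^{1/p}\le KRN^{-\beta}.$$
For $p\le2$ and infinite-dimensional $E$, no deterministic method improves this order uniformly in $B$ and $C$, even when $X$ is required to be a Hilbert space.

*Proof.* Halve the weights and add the weakly compact convex set $B(C)$ with weight $\frac12$. Choose $v\in C$ so that $Bv$ is the averaged reply for this set. The estimate follows from the bound on $\delta_N$.

For the lower bound, use Case 2 of Theorem 3.3. Take $X=L_2(\Omega')$, let $C$ be its unit ball, and let $B$ be the inclusion. Then $\|B\|\le1$, the point $z$ constructed there lies in $C$, and the range of $B$ is the subspace used there. ∎

## 5. Examples

**Example 5.1.** For two sets in $L_4$ with equal weights, we have $u_{n,1}=-u_{n,2}=:u_n$. Scheme (13) becomes
$$\begin{cases}s_n=(\theta_n^2+u_n^6)^{1/3},\qquad x_n=\theta_n/s_n,\qquad v_n=(3u_n^5/s_n)^{1/3},\\[2pt] a_n=P_{C_1}(x_n+v_n),\qquad b_n=P_{C_2}(x_n-v_n),\\[2pt] \theta_{n+1}=\theta_n-\frac\eta2\big((x_n+v_n-a_n)^3+(x_n-v_n-b_n)^3\big),\\[2pt] u_{n+1}=u_n+\frac\eta2(b_n-a_n),\end{cases}$$
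with $0/0=0$. Apart from the two projections, every operation is pointwise. For $\eta\le\eta_4$ and $z\in C_1\cap C_2$, the averages $\bar a_N\in C_1$ and $\bar b_N\in C_2$ satisfy
$$\|\bar a_N-\bar b_N\|\le\frac{16\|z\|}{\eta N}.$$

**Example 5.2.** Let $p>2$ and $Y=\ell_2(\ell_p)$. Like $\ell_p$, this space is uniformly smooth of power type $2$ and uniformly convex of power type $p$. Nevertheless,
$$e_N^{\rm proj}(Y)\ge\tfrac1{12}(N+1)^{-1/2-1/p}.$$

To prove this, use the construction (21) with $n=N+1$, $a=\frac12$ and $b=\frac12n^{-1/p}$. Number the summands $0,1,2,\dots$, and make the following choices.

- $C_1$ is summand $0$.
- $e$ is the sum of the first coordinate functionals of summands $1,\dots,n$.
- $\zeta_k$ is a unit functional on summand $k$ whose first coordinate is zero.
- The $\xi_k$ are unit functionals on summand $0$, supported in prescribed disjoint infinite sets.

The finitely many vanishing conditions on $\xi_k$ and $\zeta_k$ can always be met.

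Write $J(y_k-w_k)=\sum_{l\le k}\nu_lg_l$ and $S=\sum_{l\le k}\nu_l$. On each summand, $J^{-1}$ acts by $v\mapsto\|v\|_q^{2-q}j^{-1}(v)$. Since $q<2$,
$$\langle y_k,\zeta_k\rangle\ge S^{2-q}(\nu_k/2)^{q-1}\ge\tfrac12\|\nu\|_q^{2-q}\nu_k^{q-1}=\langle y_k,\xi_k\rangle.$$
This is (22). The unit vector $n^{-1/p}\sum_kj^{-1}(\xi_k)$ is a common point, and $\|\alpha_n\|\le\|g_n\|\le3\sqrt n$. The bound follows from (23).

## 6. Conclusion

For deterministic methods and two sets in infinite-dimensional $L_p$, metric projections allow the Hilbert space rate $1/N$ exactly when $p\ge2$. For $p<2$ the optimal order is $N^{1/p-3/2}$. The demimetric inequality alone gives the slower order $N^{-1/\max\{p,2\}}$, and it gives no uniform progress outside superreflexive spaces. We have not treated randomized methods or the best dependence of the constants on $p$, and we do not claim that the sequence (13) converges without the modification in Corollary 4.1.
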